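\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Simple Proof of Near-Optimal Regret\\ for Multi-batch Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit episodic reinforcement learning (RL) with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, where the policy may change only at times fixed in advance. Zhang, Jiang, Zhou and Ji proved that $O(H+\log_2\log_2K)$ batches suffice for an efficient algorithm to reach regret $\tilde O(\sqrt{SAH^3K})$ plus lower-order terms. We give a short proof of their theorem that needs only Bernstein's inequality and dynamic programming. Our algorithm plans every batch in one estimated model, with a bonus inversely proportional to a simulated visit count. It uses no confidence region, policy elimination or reference value function. The guarantee also improves: with probability $1-\delta$ the regret is $\tilde O(\sqrt{SAH^3K\iota}+S^3AH^7\iota)$, where $\iota=\ln(2/\delta)$, and the running time is $O(S^2AHK)$.
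\end{abstract}

\section{Introduction}

Most RL algorithms with optimal regret watch the data after every episode and decide whether to change the policy. This is impractical when episodes run in parallel or when deploying a policy is expensive. The following model, studied by \citet{zhang2022}, rules out such monitoring.

\begin{definition}[Multi-batch RL]
An algorithm has batch complexity $M$ if, before seeing any data, it splits the $K$ episodes into $M$ consecutive batches, and within each batch it runs one Markov policy chosen from the data of earlier batches.
\end{definition}

The main theorem of \citet[Theorem~1]{zhang2022} gives an algorithm with batch complexity $O(H+\log_2\log_2K)$ and running time $\tilde O(S^4AHK^3+S^3A^2H^2K^3)$ whose regret is, with probability $1-\delta$,\footnote{We write $\iota=\ln(2/\delta)$. The notation $\tilde O$ suppresses factors polylogarithmic in $S,A,H,K$, but no factor depending on $\delta$.}
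\begin{equation}\label{eq:old}
\tilde O\Big(\sqrt{SAH^3K\iota^2}+S^{\frac{15}{4}}A^{\frac98}H^{\frac{17}{8}}\iota^{\frac58}K^{\frac38}+S^{\frac{19}{4}}A^{\frac{13}{4}}H^{\frac{33}{4}}\iota K^{\frac14}+S^{\frac{11}{2}}A^{\frac92}H^{\frac{17}{2}}\iota\Big).
\end{equation}
Their algorithm keeps a polytope of plausible models and eliminates policies against it. It then solves constrained exploration problems over the surviving policies, and sharpens the polytope with a learned value function. Each component needs its own analysis.

\begin{question}
Can ordinary planning in a single estimated model achieve the same guarantee?
\end{question}

The next theorem shows that it can.

\begin{theorem}\label{thm:main}
Let $K\ge2$, $\delta\in(0,1)$ and $L=\ln(6S^2AHK/\delta)$. Algorithm~\ref{alg:main} has batch complexity at most $3H+\lceil\log_2\log_2K\rceil$ and uses $O(S^2AHK)$ arithmetic operations. For every episodic MDP, with probability at least $1-\delta$,
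\[
\mathrm{Regret}(K)\le O\Big(\big(\sqrt{SAH^3KL\ln(2K)}+S^3AH^7L\ln(2K)\big)\,(1+\log_2\log_2K)\Big).
\]
\end{theorem}

Since $\iota\ge\ln2$, we have $L=\tilde O(\iota)$ and $\iota=O(\iota^2)$. The regret above is therefore $\tilde O(\sqrt{SAH^3K\iota}+S^3AH^7\iota)$, which is dominated by the first and last terms of \eqref{eq:old}. So Theorem~\ref{thm:main} implies all three parts of the original theorem for all parameter values (the case $K=1$ is trivial). The complete proof is in Appendices~\ref{app:tech}--\ref{app:other}.

\paragraph{Our contribution.}
The contribution is the simpler proof. It is one induction with two steps: an accurate model produces low regret and good coverage, and good coverage produces a more accurate model. We measure accuracy only up to a constant factor in the suboptimality of each policy. At this precision the only value function that needs a concentration bound is the fixed function $V^*$. The smaller regret and running time are by-products. \citet[Theorem~2]{zhang2022} also give a lower bound of $\Omega(H/\log_AK+\log_2\log_2K)$ batches. That is a separate result, which we neither use nor reprove.

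\section{Related Works}

\paragraph{Bandits with few updates.}
Batch lengths obeying $n_{j+1}\approx\sqrt{Kn_j}$ come from the bandit literature \citep{cesa2013,perchet2016,gao2019}. For contextual bandits, \citet{agarwal2014} and \citet{simchi2022} avoid elimination by letting the coverage of a policy degrade with its suboptimality. They show inductively that true and estimated suboptimality agree up to a constant factor and an additive error. Our induction has the same form. Building a batch by simulating its own observations appears in \citet{desautels2014}.

\paragraph{Reinforcement learning with few batches.}
\citet{qiao2022} obtained $\tilde O(\sqrt K)$ regret with doubly logarithmic adaptivity by policy elimination, with suboptimal dependence on $S$ and $H$. \citet{qiao2024} treat Markov games. To our knowledge, the original argument of \citet{zhang2022} is the only previous proof of \eqref{eq:old}. We keep four of its ideas: repeated layer-by-layer exploration at the start, discarding rare transitions to estimate occupancies within a constant factor, greedy design with reciprocal cumulative occupancies, and converting a mixture into one Markov policy. Thresholded layerwise models are also used by \citet{li2023} for reward-agnostic exploration.

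\paragraph{Exploration without elimination.}
Closest in method are \citet{qian2024} and \citet{hu2026}, who extend the approach of \citet{simchi2022} to MDPs using truncated occupancy measures. The latter maximize estimated value plus a log-barrier on the occupancies of one layer (see also \citealp{levy2023}), and our design routine can be viewed as a greedy method for such an objective. Both works sweep through the layers in every epoch and so use $O(H\log\log K)$ batches. We sweep only three times and obtain the minimax dependence on $S$, $A$ and $H$.

\paragraph{Minimax regret in tabular MDPs.}
The rate $\sqrt{SAH^3K}$ is optimal even without a batch constraint \citep{domingues2021}. Applying Bernstein's inequality to $V^*$ and summing variances along a trajectory follows \citet{azar2017}. Our identity \eqref{eq:key} is a form of the performance difference lemma \citep{kakade2002}. Multiplicative estimates of transitions or occupancies were recently used to remove a factor $\sqrt S$ in adversarial MDPs \citep{kulkarni2026,li2026}.

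\section{Preliminaries}

\paragraph{Episodic reinforcement learning.}
Let $\X=[H]\times\mathcal S\times\mathcal A$. We write $x=(h,s,a)$ and call $h$ the \emph{layer} of $x$. For $I\subseteq[H]$, $\X_I$ is the set of triples with layer in $I$, and $\X_h=\X_{\{h\}}$. As in \citet{zhang2022}, the rewards $r(x)\in[0,1]$ are known, the next-state distributions $P_x$ are unknown, and each episode starts at a fixed state $s_1$. A policy $\pi=\{\pi_h(a|s)\}$ is Markov and may be randomized. The optimal value function satisfies $V^*_{H+1}=0$ and $V_h^*(s)=\max_a\{r(x)+\sum_{s'}P_x(s')V^*_{h+1}(s')\}$. With $\pi^{(k)}$ the policy of episode $k$ and $V_1^\pi(s_1)$ the expected total reward of $\pi$, define
\[
\Delta(\pi)=V_1^*(s_1)-V_1^\pi(s_1),\qquad \mathrm{Regret}(K)=\sum_{k=1}^K\Delta(\pi^{(k)}).
\]

\paragraph{Notations.}
A \emph{model} is a family $p=\{p_x\}_{x\in\X}$ of nonnegative vectors on $\mathcal S$ with $\|p_x\|_1\le1$. The missing mass is the probability that the episode stops. The occupancy measure of $\pi$ in $p$ is given by
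\begin{equation}\label{eq:flow}
d_p^\pi(1,s,a)=\pi_1(a|s)\,\mathbb I[s=s_1],\qquad
d_p^\pi(h+1,s,a)=\pi_{h+1}(a|s)\sum_{x\in\X_h}d_p^\pi(x)\,p_x(s).
\end{equation}
For any $u:\X\to\mathbb R$, backward induction finds a policy maximizing $\ip{d_p^\pi}{u}=\sum_xd_p^\pi(x)u(x)$ in $O(S^2AH)$ operations. We set
\[
\Delta_p(\pi)=V_1^*(s_1)-\ip{d_p^\pi}{r},
\]
where $V^*$ always refers to the true MDP. Thus $\Delta_P=\Delta$.

For $x=(h,s,a)$ and $f=\{f_h\}$, abbreviate $p_xf=\sum_{s'}p_x(s')f_{h+1}(s')$. The \emph{gap} and the \emph{variance} at $x$ are
\[
g(x)=V_h^*(s)-r(x)-P_xV^*\in[0,H],\qquad \sigma^2(x)=P_x(V^*)^2-(P_xV^*)^2.
\]
We write $(t)_+=\max\{t,0\}$. Inequalities, positive parts and subtraction of a scalar act entrywise on vectors.

\section{Technique Overview}

This section explains the ideas. The formal proof does not depend on it.

\subsection{Relative Accuracy Framework}
The batches are grouped into stages with accuracy levels $\eps_1\ge\eps_2\ge\cdots$. We maintain that every model $\hat P$ used in stage $j$ satisfies
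\[
\tfrac14\Delta(\pi)-H\eps_j\le\Delta_{\hat P}(\pi)\le3\Delta(\pi)+H\eps_j\qquad\text{for all }\pi.
\]
A poor policy may be evaluated poorly. Still, any policy that is $O(H\eps_j)$-optimal in $\hat P$ is $O(H\eps_j)$-optimal in $P$.

\subsection{Technical Challenges}
There are three obstacles. One batch policy must have low regret while collecting data for all other policies. The model must be accurate for all policies at once, and the direct uniform bound loses a factor $\sqrt S$. Finally, discovering rarely visited states can take one batch per layer, which we can afford only a constant number of times.

\subsection{Key Techniques}

\paragraph{One objective for reward and coverage.}
We add the true reward to the greedy design objective, so the planning problem is unconstrained. A logarithmic potential then gives one inequality valid for every comparator $\pi$ (Lemma~\ref{lem:design}). For an optimal $\pi$ it bounds the regret of the batch. For general $\pi$ it bounds the remaining uncertainty about $\pi$ by an affine function of $\Delta(\pi)$.

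\paragraph{Nonnegative gaps.}
In any model $\hat P$, telescoping $V^*$ gives
\begin{equation}\label{eq:key}
\Delta_{\hat P}(\pi)=\sum_xd_{\hat P}^\pi(x)\,g(x)+\sum_xd_{\hat P}^\pi(x)\,(P_x-\hat P_x)V^*.
\end{equation}
Since $g\ge0$ and $\Delta(\pi)=\ip{d_P^\pi}{g}$, occupancies that are correct within a constant factor make the first sum comparable to $\Delta(\pi)$. The framework asks for nothing more. In the second sum the estimation error is tested only against $V^*$, whatever $\pi$ is. This saves the factor $\sqrt S$ without a learned reference value or sample splitting.

\paragraph{Freezing a reference model.}
Occupancies are comparable only after rare transitions are removed. The removed mass scales with the reciprocal of the sample size, while the statistical error scales with the square root of that reciprocal. After three sweeps through the layers, the removed mass is already small enough for the final accuracy. The analysis then keeps the truncation fixed, and each further stage needs just one batch.

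\section{Algorithms}

Algorithm~\ref{alg:main} treats all batches alike: it estimates a model, calls $\mathtt{Design}$ and runs the resulting policy. Only the length and the set of target layers vary.

\subsection{Batch Schedule}
With $L=\ln(6S^2AHK/\delta)$ and $C=10^5$, put
\[
\Lambda=SAHL\ln(2K),\qquad \eta=\min\Big\{\sqrt{\Lambda/K},\ \frac1{S^2H^5}\Big\},\qquad \beta=\frac{CH}{\eta}.
\]
Note that $L\ge1$ and $\Lambda\ge1$. Stage $j$ has $b_j$ batches of length $n_j$, where
\begin{equation}\label{eq:schedule}
b_j=\begin{cases}H,&j\le3,\\1,&j>3,\end{cases}\qquad
\eps_1=1,\qquad \eps_{j+1}=\sqrt{b_j\eta\,\eps_j},\qquad
n_j=\Big\lceil\frac{2C\Lambda}{\eps_{j+1}^2}\Big\rceil .
\end{equation}
The schedule is cut off after $K$ episodes. It does not depend on the data.

\subsection{Model Estimation}
Let $N(x)$ be the number of visits to $x$ in all batches so far, and $N(x,s')$ the number of these followed by state $s'$. We subtract a fixed amount from each count and use the model
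\begin{equation}\label{eq:model}
\hat P_x(s')=\frac{(N(x,s')-2HL)_+}{\max\{N(x),1\}}.
\end{equation}

\begin{algorithm}[ht]
\caption{$\mathtt{Main\ Algorithm}$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{stage $j=1,2,\ldots$}
\FOR{$h=1,\ldots,b_j$}
\STATE Set the target layers: $I\leftarrow\{h\}$ if $j\le3$, and $I\leftarrow[H]$ otherwise.
\STATE $n\leftarrow\min\{n_j,\ \text{number of remaining episodes}\}$.
\STATE Compute $\hat P$ by \eqref{eq:model} and $\mu\leftarrow\mathtt{Design}(\hat P,I,n)$.
\STATE Run $\mu$ for $n$ episodes and update the counts. Stop if no episode remains.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Policy Design}
Algorithm~\ref{alg:design} simulates the $n$ episodes of the batch inside the model and averages the policies it used. It does not interact with the environment.

\begin{algorithm}[ht]
\caption{$\mathtt{Design}(p,I,n)$}\label{alg:design}
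\begin{algorithmic}[1]
\STATE $w_0(x)\leftarrow L$ for all $x\in\X$.
\FOR{$i=1,\ldots,n$}
\STATE $\pi^i\leftarrow\arg\max_\pi\sum_xd_p^\pi(x)\big(r(x)+\mathbb I[x\in\X_I]\,\beta L/w_{i-1}(x)\big)$, by backward induction.
\STATE $w_i\leftarrow w_{i-1}+d_p^{\pi^i}$.
\ENDFOR
\STATE \textbf{Return} $\mu$ with $\mu_h(a|s)\propto w_n(h,s,a)-L$ (uniform if these weights vanish for all $a$).
\end{algorithmic}
\end{algorithm}

The following lemma is proved in Appendix~\ref{app:design}.

\begin{lemma}\label{lem:design}
Let $p$ be a model, $I\subseteq[H]$, $1\le n\le K$ and $\mu=\mathtt{Design}(p,I,n)$. For every policy $\pi$,
\[
\beta\sum_{x\in\X_I}\frac{L\,d_p^\pi(x)}{L+n\,d_p^\mu(x)}\le\Delta_p(\pi)-\Delta_p(\mu)+\frac{2\beta\Lambda|I|}{Hn}.
\]
\end{lemma}

\section{Conclusion}
Planning with a simulated-count bonus attains near-optimal regret with $3H+\lceil\log_2\log_2K\rceil$ batches, at the cost of one backward and one forward pass per episode. We have not optimized the constants or the additive term $S^3AH^7\iota$. We do not know whether that term can be removed with the same batch complexity.

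\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Bernstein's inequality; see {\citealp[Section~2.8]{blm2013}}]\label{lem:bern}
Let $Z_1,\ldots,Z_n$ be i.i.d.\ with values in $[0,B]$ and variance $v$. With probability at least $1-2e^{-L}$,
\[
\Big|\frac1n\sum_{i=1}^nZ_i-\mathbb EZ_1\Big|\le\sqrt{\frac{2vL}{n}}+\frac{BL}{n}.
\]
\end{lemma}

The next lemma collects standard facts about occupancy measures.

\begin{lemma}\label{lem:occ}
Let $\pi$ be a policy and let $p,p'$ be models.
\begin{enumerate}
\item[(a)] If $c\ge1$ and $p_x\le c\,p'_x$ for all $x$ in layers below $h$, then $d_p^\pi\le c^Hd_{p'}^\pi$ on $\X_h$.
\item[(b)] If $p\le P$, then $\|d_P^\pi-d_p^\pi\|_1\le H\sum_xd_p^\pi(x)\|P_x-p_x\|_1$.
\item[(c)] $\Delta_p(\pi)=\sum_xd_p^\pi(x)\big(g(x)+(P_x-p_x)V^*\big)$. In particular, $\Delta(\pi)=\ip{d_P^\pi}{g}$.
\item[(d)] $\ip{d_P^\pi}{\sigma^2}\le2H^2$.
\end{enumerate}
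\end{lemma}

\begin{proof}
(a) Induction on \eqref{eq:flow} gives the factor $c^{h-1}$.

(b) By (a), $d_p^\pi\le d_P^\pi$. So the distance on layer $h$ equals $1-\sum_{x\in\X_h}d_p^\pi(x)$. By \eqref{eq:flow}, this is the sum of $d_p^\pi(x)(1-\|p_x\|_1)=d_p^\pi(x)\|P_x-p_x\|_1$ over all $x$ in earlier layers. Add over the $H$ layers.

(c) For any $f$ with $f_{H+1}=0$, \eqref{eq:flow} gives the telescoping identity
\begin{equation}\label{eq:tele}
\sum_{x=(h,s,a)}d_p^\pi(x)\big(f_h(s)-p_xf\big)=f_1(s_1).
\end{equation}
Take $f=V^*$ and subtract $\ip{d_p^\pi}{r}$ from both sides.

(d) Use \eqref{eq:tele} with $p=P$, first for $f=(V^*)^2$ and then for $f=V^*$. Since $0\le P_xV^*\le V_h^*(s)\le H$,
\begin{align*}
\ip{d_P^\pi}{\sigma^2}&\le\sum_xd_P^\pi(x)\big(V_h^*(s)^2-(P_xV^*)^2\big)\\
&\le2H\sum_xd_P^\pi(x)\big(V_h^*(s)-P_xV^*\big)=2HV_1^*(s_1)\le2H^2.\qedhere
\end{align*}
\end{proof}

We will apply (a) with $c=1+\frac1{2H}$ and with $c=(1-\frac1{2H})^{-1}$. In both cases $c^H\le2$.

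\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Additional notations.}
The current \emph{uncertainty} at $x$ is
\[
\gamma(x)=\frac{L}{\max\{N(x),L\}}.
\]
It never increases over time. Call a stage \emph{complete} if all its batches are run at full length. For a complete stage $j$, let $\gamma_j(x)$ be the value of $\gamma(x)$ just after the batch of stage $j$ that targets the layer of $x$. Throughout, $j'=\min\{j,3\}$. Define a reference model, used only in the analysis, and the uncertainty of a policy:
\[
\bar P^j_x=\big(P_x-8H\gamma_{j'}(x)\big)_+,\qquad U_j(\pi)=\ip{d^\pi_{\bar P^j}}{\gamma_j}.
\]
Since $\bar P^j=\bar P^{j'}$ and $\gamma_j\le\gamma_{j'}$, we have $U_j(\pi)\le U_{j'}(\pi)$.

\paragraph{The good event.}
All the probability theory is contained in the following lemma.

\begin{lemma}\label{lem:good}
There is an event $\mathcal G$ of probability at least $1-\delta$ on which the following hold for every batch and every $x$. At the start of the batch, its model $\hat P$ satisfies
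\begin{gather}
\big(1-\tfrac1{2H}\big)\big(P_x-8H\gamma(x)\big)_+\le\hat P_x\le\big(1+\tfrac1{2H}\big)P_x,\label{eq:G1}\\
|(P_x-\hat P_x)V^*|\le\sigma(x)\sqrt{2\gamma(x)}+3SH^2\gamma(x).\label{eq:G2}
\end{gather}
If the batch has length $n$ and policy $\mu$, then at its end
\begin{equation}\label{eq:G3}
\gamma(x)\le\frac{13L}{L+n\,d_{\hat P}^\mu(x)}.
\end{equation}
\end{lemma}

We also record three properties of the schedule, checked in Appendix~\ref{app:schedule}.

\begin{lemma}\label{lem:schedule}
Let $J=3+\lceil\log_2\log_2K\rceil$. For every $j\ge1$:
\begin{enumerate}
\item[(a)] $b_j\eta\le\eps_{j+1}\le1$;
\item[(b)] $SH^3\eta\le1$ and $SH^3\eta\,\eps_{j'}\le\eps_{j+1}$;
\item[(c)] $n_J\ge K$.
\end{enumerate}
\end{lemma}

\paragraph{The induction.}
Say that stage $j$ is \emph{accurate} if the model $\hat P$ of each of its batches satisfies
\begin{equation}\label{eq:acc}
\tfrac14\Delta(\pi)-H\eps_j\le\Delta_{\hat P}(\pi)\le3\Delta(\pi)+H\eps_j\qquad\text{for all }\pi.
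\end{equation}
Say that a complete stage $j$ is \emph{covering} if
\begin{equation}\label{eq:cov}
U_j(\pi)\le10^{-3}\,b_j\eta\,\big(\Delta(\pi)/H+\eps_j\big)\qquad\text{for all }\pi.
\end{equation}

\begin{lemma}\label{lem:cover}
On $\mathcal G$, suppose stage $j$ is accurate. Then each of its batches has regret at most $12H\eps_jn_j$. If the stage is complete, it is covering.
\end{lemma}

\begin{lemma}\label{lem:accurate}
On $\mathcal G$, if stages $1,\ldots,j$ are complete and covering, then stage $j+1$ is accurate.
\end{lemma}

Assume $\mathcal G$. Stage $1$ is accurate, because $\eps_1=1$, $0\le\Delta(\pi)\le V_1^*(s_1)\le H$ and $V_1^*(s_1)-H\le\Delta_{\hat P}(\pi)\le V_1^*(s_1)$. A stage starts only if all earlier stages are complete. By Lemmas~\ref{lem:cover} and~\ref{lem:accurate}, every stage that starts is therefore accurate.

By Lemma~\ref{lem:schedule}(a), the number rounded up in \eqref{eq:schedule} is at least $1$. Hence $n_j\le4C\Lambda/(b_j\eta\eps_j)$, and stage $j$ has regret at most $12Hb_j\eps_jn_j\le48CH\Lambda/\eta$. By Lemma~\ref{lem:schedule}(c) there are at most $J$ stages, so
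\[
\mathrm{Regret}(K)\le\frac{48CJH\Lambda}{\eta}=48CJ\max\big\{H\sqrt{\Lambda K},\ S^2H^6\Lambda\big\}.
\]
Substituting $\Lambda=SAHL\ln(2K)$ gives the stated regret bound.

The number of batches is at most $3H+J-3$, and their lengths are fixed in advance. A batch of length $n$ requires one evaluation of \eqref{eq:model}, $n$ backward inductions and $n$ evaluations of \eqref{eq:flow}. Each costs $O(S^2AH)$, so the total cost is $O(S^2AHK)$. This proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

For each $x$, draw in advance $K$ independent samples from $P_x$, and let the $k$-th visit to $x$ use the $k$-th sample. This does not change the law of the process. Apply Lemma~\ref{lem:bern} to three families of variables:
\begin{itemize}
\item the indicators of $s'$ among the first $k$ samples at $x$, for all $x$, $s'$ and $k\le K$;
\item the values of $V^*_{h+1}$ at the first $k$ samples at $x$, for all $x=(h,s,a)$ and $k\le K$;
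\item the indicators that the episodes of a batch visit $x$, for all $x$ and all batches. These are i.i.d.\ given the earlier batches.
\end{itemize}
There are at most $K$ batches, so this makes at most $3S^2AHK$ applications. Let $\mathcal G$ be the event that all the bounds hold. Its probability is at least $1-6S^2AHKe^{-L}=1-\delta$.

If $N(x)\le L$, then $\gamma(x)=1$ and $\hat P_x=0$, so \eqref{eq:G1} and \eqref{eq:G2} are immediate. Otherwise write $\gamma=\gamma(x)=L/N(x)$ and let $\tilde P_x$ be the empirical distribution. Then $\hat P_x=(\tilde P_x-2H\gamma)_+$. By the AM--GM inequality,
\[
|\tilde P_x(s')-P_x(s')|\le\sqrt{2P_x(s')\gamma}+\gamma\le\frac{P_x(s')}{2H}+2H\gamma .
\]
It follows that
\[
\big(1-\tfrac1{2H}\big)(P_x-8H\gamma)\le\big(1-\tfrac1{2H}\big)P_x-4H\gamma\le\tilde P_x-2H\gamma\le\big(1+\tfrac1{2H}\big)P_x.
\]
Taking positive parts gives \eqref{eq:G1}. For \eqref{eq:G2}, add the bounds
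\[
|(P_x-\tilde P_x)V^*|\le\sigma(x)\sqrt{2\gamma}+H\gamma,\qquad
|(\tilde P_x-\hat P_x)V^*|\le H\|\tilde P_x-\hat P_x\|_1\le2SH^2\gamma.
\]

Finally, let $m=n\,d_P^\mu(x)$. At the end of the batch, $N(x)\ge m-\sqrt{2mL}-L\ge m/2-2L$. By \eqref{eq:G1} and Lemma~\ref{lem:occ}(a), $n\,d^\mu_{\hat P}(x)\le2m$. Thus $L+n\,d^\mu_{\hat P}(x)\le4N(x)+9L\le13\max\{N(x),L\}$, which is \eqref{eq:G3}. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Consider a batch of stage $j$ with model $\hat P$, target layers $I$, length $n\le n_j$ and policy $\mu$. Since $|I|=H/b_j$, the schedule \eqref{eq:schedule} gives
\[
\frac{2\beta\Lambda|I|}{H}=\frac{2CH\Lambda}{b_j\eta}=H\eps_j\cdot\frac{2C\Lambda}{\eps_{j+1}^2}\le H\eps_jn_j.
\]
By \eqref{eq:acc}, $\Delta_{\hat P}(\pi)-\Delta_{\hat P}(\mu)\le3\Delta(\pi)-\frac14\Delta(\mu)+2H\eps_j$. So Lemma~\ref{lem:design} yields, for every $\pi$,
\begin{equation}\label{eq:master}
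\frac14\Delta(\mu)+\beta\sum_{x\in\X_I}\frac{L\,d_{\hat P}^\pi(x)}{L+n\,d_{\hat P}^\mu(x)}\le3\Delta(\pi)+3H\eps_j\,\frac{n_j}{n}.
\end{equation}
Taking $\pi$ optimal and dropping the sum gives $n\Delta(\mu)\le12H\eps_jn_j$, the first claim.

Now let the stage be complete, so that $n=n_j$, and fix $h\in I$. When the batch starts, every layer below $h$ has already been targeted in stage $j'$. For $j\le3$ this holds because the layers are targeted in increasing order, and for $j>3$ because stage $3$ is over. Hence $\gamma\le\gamma_{j'}$ on those layers, and \eqref{eq:G1} gives $(1-\frac1{2H})\bar P^j_x\le\hat P_x$ there. By Lemma~\ref{lem:occ}(a), $d^\pi_{\bar P^j}\le2d^\pi_{\hat P}$ on $\X_h$.

Combining this with \eqref{eq:G3} and then \eqref{eq:master},
\[
\sum_{x\in\X_I}d^\pi_{\bar P^j}(x)\gamma_j(x)\le26\sum_{x\in\X_I}\frac{L\,d_{\hat P}^\pi(x)}{L+n\,d_{\hat P}^\mu(x)}\le\frac{78}{\beta}\big(\Delta(\pi)+H\eps_j\big)\le10^{-3}\eta\,\big(\Delta(\pi)/H+\eps_j\big).
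\]
The target sets of the $b_j$ batches partition $[H]$. Summing over them gives \eqref{eq:cov}. \qed

\subsection{Proof of Lemma~\ref{lem:accurate}}

Fix a policy $\pi$ and a batch of stage $j+1$ with model $\hat P$. Let $d$, $\hat d$ and $\bar d$ be the occupancy measures of $\pi$ in $P$, $\hat P$ and $\bar P^j$. We omit the argument $\pi$ below.

At the start of the batch, $\gamma\le\gamma_j\le\gamma_{j'}$ on every layer. Also $\bar P^j\le P$ and $\|P_x-\bar P^j_x\|_1\le8SH\gamma_{j'}(x)$. So \eqref{eq:G1} and Lemma~\ref{lem:occ}(a),(b) give
\[
\bar d\le d,\qquad \tfrac12\bar d\le\hat d\le2d,\qquad \ell:=\|d-\bar d\|_1\le8SH^2U_{j'}.
\]

Put $\xi(x)=(P_x-\hat P_x)V^*\in[-H,H]$. By Lemma~\ref{lem:occ}(c), $\Delta_{\hat P}=\ip{\hat d}{g}+\ip{\hat d}{\xi}$ and $\Delta=\ip dg$. Since $0\le g\le H$,
\[
\tfrac12(\Delta-H\ell)\le\tfrac12\ip{\bar d}{g}\le\ip{\hat d}{g}\le2\Delta .
\]
By \eqref{eq:G2}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:occ}(d),
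\begin{align*}
|\ip{\hat d}{\xi}|\le2\ip{\bar d}{|\xi|}+2H\ell
&\le2\sqrt{2\ip{\bar d}{\sigma^2}\,U_j}+6SH^2U_j+2H\ell\\
&\le4H\sqrt{U_j}+6SH^2U_j+2H\ell .
\end{align*}
Adding these bounds and using $U_j\le U_{j'}$ and $\frac52H\ell\le20SH^3U_{j'}$, we obtain
\begin{equation}\label{eq:E}
\tfrac12\Delta-E\le\Delta_{\hat P}\le2\Delta+E,\qquad\text{where }E=4H\sqrt{U_j}+26SH^3U_{j'}.
\end{equation}

Let $z=\Delta/H$. Stages $j$ and $j'$ are covering, $b_{j'}=H$ and $b_j\eta\eps_j=\eps_{j+1}^2$. So Lemma~\ref{lem:schedule}(a),(b) give
\begin{align*}
10^3\,U_j&\le b_j\eta(z+\eps_j)\le\eps_{j+1}z+\eps_{j+1}^2\le(z+\eps_{j+1})^2,\\
10^3\,SH^2U_{j'}&\le SH^3\eta\,(z+\eps_{j'})\le z+\eps_{j+1}.
\end{align*}
Therefore $E\le\big(\frac4{30}+\frac{26}{1000}\big)H(z+\eps_{j+1})\le\frac14(\Delta+H\eps_{j+1})$. With \eqref{eq:E}, this proves \eqref{eq:acc} for stage $j+1$. \qed

\section{Other Missing Proofs}\label{app:other}

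\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}

Let $D=\frac1n\sum_{i}d_p^{\pi^i}$, so that $w_n=L+nD$. Averaging \eqref{eq:flow} over $i$ and summing over actions gives
\[
\sum_aD(1,s,a)=\mathbb I[s=s_1],\qquad \sum_aD(h+1,s,a)=\sum_{x\in\X_h}D(x)p_x(s).
\]
By the definition of $\mu$, $D(h,s,a)=\mu_h(a|s)\sum_{a'}D(h,s,a')$. So $D$ satisfies \eqref{eq:flow} for $\mu$, and $D=d_p^\mu$.

For each $i$, the inequality $w_{i-1}\le w_n$ and the optimality of $\pi^i$ give
\[
\ip{d_p^\pi}{r}+\beta L\sum_{x\in\X_I}\frac{d_p^\pi(x)}{w_n(x)}\le\ip{d_p^{\pi^i}}{r}+\beta L\sum_{x\in\X_I}\frac{w_i(x)-w_{i-1}(x)}{w_{i-1}(x)}.
\]
Each fraction on the right lies in $[0,1]$, because $d_p^{\pi^i}\le1\le w_{i-1}$. Since $t\le2\ln(1+t)$ on $[0,1]$, for fixed $x$ these fractions sum over $i$ to at most $2\ln(w_n(x)/L)\le2\ln(2K)$. Averaging over $i$,
\[
\ip{d_p^\pi}{r}+\beta\sum_{x\in\X_I}\frac{L\,d_p^\pi(x)}{L+n\,d_p^\mu(x)}\le\ip{d_p^\mu}{r}+\frac{2\beta L\,SA|I|\ln(2K)}{n}.
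\]
This is the claim, by the definitions of $\Delta_p$ and $\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

Let $\theta=H\eta\le S^{-2}H^{-4}\le1$. Then $\eps_2=\theta^{1/2}$, $\eps_3=\theta^{3/4}$ and $\eps_4=\theta^{7/8}$.

(a) These three numbers lie in $[\theta,1]$, which settles $j\le3$. For $j>3$, $\eps_{j+1}$ is the geometric mean of $\eta$ and $\eps_j$, so it stays in $[\eta,1]$.

(b) We have $SH^3\eta=SH^2\theta\le\sqrt\theta\le1$. For $j\le3$ it follows that $SH^3\eta\,\eps_j\le\sqrt{\theta\eps_j}=\eps_{j+1}$. For $j>3$, the bound $\eps_3\le S^{-3/2}H^{-3}$ gives $SH^3\eta\,\eps_3\le\eta\le\eps_{j+1}$.

(c) Let $m_j=\Lambda/\eps_{j+1}^2$, so $m_3\ge1$. For $j>3$ we have $m_j^2=(\Lambda/\eta^2)\,m_{j-1}\ge Km_{j-1}$. By induction, $m_{3+t}\ge K^{1-2^{-t}}$. For $t=\lceil\log_2\log_2K\rceil$ this gives $m_J\ge K/2$, and so $n_J\ge2Cm_J\ge K$. \qed

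\end{document}
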